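# Black-Box Model Selection with the Mixed Loss Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss rank of a regressor is the number of fictitious data sets that it fits at least as well as the observed one. It was proposed for comparing black-box regressors, but for these it need not reflect the error. We obtain a valid criterion by ranking *hybrid* data instead, in which each response is replaced with probability ½ by a draw from the fitted distribution. The reason is a general entropy inequality. Suppose the responses are independent and an arbitrary estimator outputs a product density of finite entropy. Then the entropy of mixing real with synthetic data equals, within universal factors, the Jensen–Shannon risk plus the mutual information between the two samples. This yields an oracle inequality without sample splitting for every countable class of such regressors, in terms of their risk, memorization and coding redundancy. For bounded independent responses, a variant controls the squared error with no noise model. We make that bound explicit for nearest neighbors in any metric space.

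**Keywords.** Model selection, loss rank, black-box regression, entropy of mixing, memorization, minimum description length, k nearest neighbors.

## 1 Introduction

**Model selection.** Several regressors have been trained on the same $n$ observations, and one must be chosen. Hutter [Hut07] and Hutter and Tran [HT10] asked for a criterion that uses all the data, treats each regressor as a black box, and needs no noise model. Their Loss Rank Principle (LoRP) prefers the regressor for which the fewest fictitious data sets have loss at most the observed loss. They proved consistency for variable selection in linear regression; see also [Tra11, TH10]. For black boxes no such guarantee can hold. Example 2 gives two regressors with the same loss on every data set, of which one is exact and the other useless.

**Main idea.** Up to a small correction, the log loss rank is a code length [HT10]. A regressor therefore supplies a compressor as well as a fit, and we use the first to test the second. Draw synthetic responses from the fit, exchange a random half of the real responses for them, and compress the result. If the fit is wrong, mixing creates entropy that no code can remove.

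For a fit chosen in advance this is just concavity of entropy. Our fit, however, is computed from the data. The synthetic responses may then leak the real ones and make the hybrid easier to compress. The key step is to show that such a leak recovers at most half of what it costs.

**Main results.** Let $Y$ have independent coordinates and law $P^*$. Let $P^Y$ be any product distribution of finite entropy computed from $Y$, let $Y'\sim P^Y$, and let $Z$ be the hybrid of $Y$ and $Y'$. For finite alphabets the entropy of mixing is $G=2H(Z)-H(Y,Y')$; Section 3 defines it for general densities. Write $\Delta$ for twice the Jensen–Shannon divergence, summed over coordinates. Theorem 9 shows that

$$\tfrac1{13}\big[\mathbf E\Delta(P^*,P^Y)+I(Y;Y')\big]\;\le\; G\;\le\;8\big[\mathbf E\Delta(P^*,P^Y)+I(Y;Y')\big].$$

So the entropy of mixing measures error plus memorization, with constants independent of the sample size, the alphabet, the truth and the estimator.

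Theorem 8 gives a bound on the error that holds with high probability, for every code. Apart from a term common to all regressors, this bound is observable. Applying it to the loss rank code gives the selection rule and its oracle inequality (Theorem 10). For independent responses in $[0,1]$, Theorem 13 needs only point predictions and bounds their squared error.

**Related ideas.** Barron and Cover [BC91] bound the risk of two-part code estimators by their redundancy; see [Zha06, CB14] for extensions. Closest to our work, Grünwald and Mehta [GM19] bound the risk of an arbitrary estimator by a Shtarkov integral. In general their integral depends on the true distribution, whereas our criterion does not.

Arbitrary estimators can be compared through auxiliary models that approximate them [Bar11, BGH14]. Wild refitting also runs a black box on perturbed responses, assuming non-expansiveness [Wai25] or empirical risk minimization [HS25]. Mutual information and random swaps between two samples appear in the generalization bounds of [XR17, SZ20].

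Our hybrid is the uniform crossover of population genetics. Its entropy production for independent, identically distributed parents is studied in [CS18]. Bounding the entropy of a coordinatewise combination by the chain rule recalls [Gil22]. The exchange of sums in Lemma 7 is the one behind the conservation law for directed information [MM05].

**Contents.** Section 2 defines the mixed loss rank. Section 3 proves the entropy inequalities, and Section 4 derives their consequences for model selection. Section 5 removes the need for a fitted noise distribution, and Section 6 treats k nearest neighbors (kNN). Section 7 compares the method with other uses of codes, and Section 8 concludes.

## 2 The Mixed Loss Rank Principle

We first recall the loss rank and turn it into a code. We then show how it can fail, and state the modified principle.

**Setup and notation.** The inputs $x_1,\dots,x_n$ are fixed and suppressed. Responses lie in a standard Borel space $\mathcal Y$ with a $\sigma$-finite measure $\mu$, which is counting measure if $\mathcal Y$ is finite. Densities refer to $\mu$ or its powers, and logarithms are natural. The observed $Y=(Y_1,\dots,Y_n)$ has law $P^*$ with unknown density $p^*(y)=\prod_i p_i^*(y_i)$.

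A *fit* is a product distribution $P$ whose densities satisfy $\int p_i|\log p_i|\,d\mu<\infty$. Its entropy is $H(P)$. An *estimator* is a map $y\mapsto P^y$ from data to fits, with $p_i^y(z)$ jointly measurable in $(y,z)$. A *regressor* $r$ is an estimator $P_r^y$ together with a measurable empirical loss $\mathrm{Loss}_r:\mathcal Y^n\to(-\infty,\infty]$.

Typically $r$ predicts $\hat y$, the loss compares $\hat y$ with $y$, and $P_r^y$ places a working noise distribution around $\hat y$. We do not assume that this distribution is correct.

**Measuring the error.** For densities $p,q$ with midpoint $m=(p+q)/2$, and for product distributions $P,Q$, let

$$\delta(p,q):=\mathrm{KL}(p\|m)+\mathrm{KL}(q\|m),\qquad \Delta(P,Q):=\sum_{i=1}^n\delta(p_i,q_i).$$

The divergence $\delta$ is within constant factors of the squared Hellinger distance. We use two facts.

- **(D1)** $\sqrt\delta$ is a metric [ES03, ÖV03]. By Minkowski's inequality, $\sqrt{\mathbf E\Delta}$ therefore obeys the triangle inequality for random product distributions.
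- **(D2)** $\delta(p,q)\le\min\{\mathrm{KL}(p\|q),\mathrm{KL}(q\|p)\}$, because $m$ minimizes $\mathrm{KL}(p\|\cdot)+\mathrm{KL}(q\|\cdot)$.

**Loss rank and codes.** Following [HT10], put

$$\mathrm{Rank}_r(z):=\mu^n\{z':\mathrm{Loss}_r(z')\le \mathrm{Loss}_r(z)\},\qquad \mathrm{LR}_r:=\log\mathrm{Rank}_r .$$

A *code* is a measurable function $\ell:\mathcal Y^n\to[-\infty,\infty]$ with $\int e^{-\ell}d\mu^n\le1$.

**Lemma 1 (loss rank code).** *For every regressor $r$, the following function is a code:*

$$\ell_r:=\begin{cases}\mathrm{LR}_r+c_n,\quad c_n:=\log(1+n\log|\mathcal Y|),&\text{if }\mathcal Y\text{ is finite},\\ \mathrm{LR}_r+2\log(2+|\mathrm{LR}_r|),&\text{otherwise}.\end{cases}$$

*Here $\ell_r:=\infty$ where the rank is $0$ or $\infty$. Conversely, every code $\ell$ that is a nondecreasing function of $\mathrm{Loss}_r$ satisfies $\mathrm{LR}_r\le\ell$.*

**Proof.** In the finite case the $j$-th smallest rank is at least $j$, so $\sum_z1/\mathrm{Rank}_r(z)\le e^{c_n}$.

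In general, $\{\mathrm{Rank}_r\le v\}$ is the union of an increasing sequence of sublevel sets of the loss, each of measure at most $v$. Hence it has measure at most $v$. The layer-cake formula gives $\int\phi(\mathrm{Rank}_r)\,d\mu^n\le\int_0^\infty\phi$ for nonincreasing $\phi\ge0$. Take $\phi(v)=v^{-1}(2+|\log v|)^{-2}$, which is nonincreasing and has integral 1.

The converse follows from $\mathrm{Rank}_r(z)\,e^{-\ell(z)}\le\int e^{-\ell}d\mu^n\le 1$. ∎

**Example 2 (reflection).** Let $\mathcal Y=\mathbb R$ with quadratic loss. The predictions $\hat y=0$ and $\hat y=2y$ both have loss $\|y\|^2$ for every $y$, so all their loss ranks agree. If $Y\sim N(0,I)$, the first recovers the mean exactly, while the second has expected squared error $4n$. ♦

**Hybrid data.** A valid criterion must therefore look at the fit itself. We let the fit determine which data are ranked.

**Definition 3 (mixed length).** Let $y$ be data and $P$ a fit. Their *hybrid* $Z$ has independent coordinates, where $Z_i=y_i$ with probability ½ and $Z_i$ is drawn from $p_i$ otherwise. The *mixed length* under a code $\ell$ is

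$$\mathrm{Mix}_\ell(P|y):=2\,\mathbf E\,\ell(Z)-H(P),$$

read as $\infty$ if $\mathbf E\,\ell(Z)^+=\infty$. The *mixed loss rank* of $r$ is $\mathrm{MLR}_r(y):=\mathrm{Mix}_{\ell_r}(P_r^y|y)$.

Evaluating $\ell_r(Z)$ means retraining $r$ on $Z$ and ranking the resulting loss. The inner structure of $r$ is never used.

**Principle 4 (mixed LoRP).** *Let $\mathcal R$ be a countable class of regressors, with lengths $L(r)$ satisfying $\sum_r e^{-L(r)}\le1$. Select*

$$\hat r:=\arg\min_{r\in\mathcal R}\{\mathrm{MLR}_r(y)+2L(r)\}.$$

We assume that the minimum is attained, and break ties by a fixed enumeration. The guarantees of Theorem 10 remain true if the $\ell_r$ are replaced by any other codes.

**Example 5 (linear regressors).** Let $\hat y=My$ and $P^y=N(My,s^2I)$. The regularized loss of [HT10] is $y^\top Sy$ with $S=(I-M)^\top(I-M)+\alpha I$, which we assume invertible. By Lemma 1, the code of the distribution $N(0,s^2S^{-1})$ bounds $\mathrm{LR}$ from above. The hybrid has mean $\bar z=(y+\hat y)/2$ and variances $\frac14(y_i-\hat y_i)^2+\frac12s^2$. For this code we get

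$$\mathrm{Mix}=\frac{\bar z^\top S\bar z+\frac14\sum_iS_{ii}(y_i-\hat y_i)^2}{s^2}+\tfrac12\operatorname{tr}S-\log\det S+\tfrac n2\log\frac{2\pi s^2}{e}.$$

In Example 2, with $\alpha=0$ and $s=1$, this is larger by $2\|y\|^2$ for $M=2I$ than for $M=0$. ♦

## 3 The Entropy of Mixing

In this section we fix an estimator and a code $\ell$. Two lemmas analyze the expected mixed length, and the two main theorems follow from them.

**The experiment.** To obtain tail bounds later, we let $Y$ have any law $\nu$ with $D:=\mathrm{KL}(\nu\|P^*)<\infty$. Given $Y$, draw $Y'\sim P^Y$. Independently, let $A$ be a uniformly random subset of $\{1,\dots,n\}$. The hybrid is $Z=(Y_{A^c},Y'_A)$. Define

$$\mathrm{Err}:=\mathbf E\Delta(P^*,P^Y),\qquad \mathrm{Mem}:=I(Y;Y'),\qquad \Gamma_\ell:=\mathbf E\big[\mathrm{Mix}_\ell(P^Y|Y)+\log p^*(Y)\big].$$

The *memorization* Mem is the information about the training data contained in one synthetic sample.

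We need two consequences of the chain rule.

- **(I1)** If $X$ is independent of $(C,C')$ given $Y$, then $I(Y;X|C,C')\le I(Y;X|C)$. Indeed, the right side equals $I(Y,C';X|C)$.
- **(I2)** If the $Y_i$ are independent and $B\subseteq\{1,\dots,i-1\}$, then $I(Y_i;X|Y_B)\le I(Y_i;X|Y_{<i})$. Indeed, the two sides equal $I(Y_i;X,Y_B)$ and $I(Y_i;X,Y_{<i})$.

Finally, let $g_i:=p_i^Y(Z_i)$ for $i\in A$ and $g_i:=p_i^*(Z_i)$ for $i\notin A$, and put

$$T:=\ell(Z)+\sum_i\log g_i .$$

**Lemma 6 (decomposition).** *The expectation $\Gamma_\ell$ is well defined in $(-\infty,\infty]$ and equals $2\mathbf ET$. It is infinite if $\mathrm{Mem}=\infty$. If $\nu=P^*$ and $\pi$ is the density of $Z$, then*

$$\Gamma_\ell=2\,\mathrm{KL}(\pi\|e^{-\ell})+2I(A;Z)+2J,\qquad J:=I(Y;Y'_A\,|\,Y_{A^c},A).\tag{1}$$

**Proof.** The pair $(Y,Y')$ has a density, so $Z$ has a conditional density $\pi_A$ given $A$. Using the same letters for marginal densities, we have $\pi_A(Z)=\nu(Y_{A^c})\,\pi_A(Y'_A|Y_{A^c})$. Therefore

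$$T=\log\frac{\pi(Z)}{e^{-\ell(Z)}}+\log\frac{\pi_A(Z)}{\pi(Z)}+\log\frac{p^Y(Y'_A)}{\pi_A(Y'_A|Y_{A^c})}-\log\frac{\nu(Y_{A^c})}{p^*(Y_{A^c})}.$$

Each logarithm is a log-likelihood ratio evaluated under its numerator, so its negative part is integrable. The first three have the nonnegative means $\mathrm{KL}(\pi\|e^{-\ell})$, $I(A;Z)$ and $J$. The fourth has mean at most $D$, hence is integrable, and it vanishes if $\nu=P^*$.

Thus $\mathbf ET^-<\infty$. Averaging over $A$ and $Y'$ gives $\mathbf E[2T|Y]=\mathrm{Mix}_\ell(P^Y|Y)+\log p^*(Y)$. Finally, the event $A=\{1,\dots,n\}$ shows that $J\ge2^{-n}\mathrm{Mem}$. ∎

**Revealing the hybrid.** Consider an observer who sees the hybrid one coordinate at a time, and is told after each step whether the value was synthetic. At step $i$ the observer receives $V_i:=(1\{i\in A\},Z_i)$. Let $u_i$ and $v_i$ be the conditional densities of $Y_i$ and $Y_i'$ given $V_{<i}$, and put

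$$U:=\sum_i\mathbf E\,\mathrm{KL}(u_i\|p_i^*),\qquad W:=\sum_i\mathbf E\,\mathrm{KL}(p_i^Y\|v_i),\qquad \Delta':=\sum_i\mathbf E\,\delta(u_i,v_i).\tag{2}$$

Here $U$ is the observer's advantage over the truth in predicting real responses. The term $W$ is the cost of not knowing the fit when predicting synthetic ones.

**Lemma 7 (leakage).** *If $\mathrm{Mem}<\infty$, then*

- *(a)* $W\le2\,\mathrm{Mem}$,
- *(b)* $U\le D+\frac12W$,
- *(c)* $\Gamma_\ell\ge\Delta'+W-U$,
- *(d)* $\sqrt{\mathrm{Err}}\le\sqrt U+\sqrt W+\sqrt{\Delta'}$.

**Proof.** Given $(Y,V_{<i})$, the variable $Y_i'$ has density $p_i^Y$. Hence $W=\sum_iI(Y;Y_i'|V_{<i})$.

(a) Let $A_i:=A\cap\{1,\dots,i-1\}$. By (I1) and the chain rule,

$$W\le\sum_iI(Y;Y'_i\,|\,Y'_{A_i},A_i)=2I(Y;Y'_A|A)\le2\,\mathrm{Mem}.$$

(b) By convexity of KL, conditioning also on $Y_{<i}$ can only increase the $i$-th term of $U$. After this conditioning the term equals

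$$\mathbf E\,\mathrm{KL}\big(\nu(\cdot|Y_{<i})\,\|\,p_i^*\big)+I(Y_i;V_{<i}|Y_{<i}).$$

The first summands add up to $D$. We expand the second in the $V_j$, exchange the sums, and collect the $Y_i$:

$$\sum_iI(Y_i;V_{<i}|Y_{<i})=\sum_j\sum_{i>j}I(Y_i;V_j|Y_{<i},V_{<j})=\sum_jI(Y_{>j};V_j|Y_{\le j},V_{<j}).$$

The event $j\in A$ is independent of $(Y,Y',V_{<j})$. If $j\notin A$, then $Z_j=Y_j$ is already in the conditioning and contributes nothing. The $j$-th term therefore equals

$$\tfrac12I(Y_{>j};Y_j'|Y_{\le j},V_{<j})\le\tfrac12I(Y;Y_j'|V_{<j}).$$

Summing over $j$ proves (b). In particular $U$ and $W$ are finite.

(c) Let $w_i:=v_i$ for $i\in A$ and $w_i:=u_i$ otherwise, and let $m_i:=(u_i+v_i)/2$. Then

$$T=T_0+\sum_i\log\frac{w_i(Z_i)}{m_i(Z_i)}+\sum_i\log\frac{g_i}{w_i(Z_i)},\qquad T_0:=\ell(Z)+\sum_i\log m_i(Z_i).$$

Splitting each term according to whether $i\in A$ shows that the two sums have means $\Delta'/2$ and $(W-U)/2$. Hence

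$$\Gamma_\ell=2\mathbf ET_0+\Delta'+W-U.\tag{3}$$

The joint density of $(A,Z)$ is $\prod_i\frac12w_i(z_i)$. With $0/0:=0$, it follows that

$$\mathbf Ee^{-T_0}=\int e^{-\ell(z)}\sum_A\prod_i\frac{w_i(z_i)}{u_i(z_i)+v_i(z_i)}\,d\mu^n(z).$$

For fixed $z$, the densities $u_i$ and $v_i$ depend on $A$ only through $A_i$. Summing over the membership of $n$, then $n-1$, and so on, shows that the inner sum is at most 1. Thus $\mathbf Ee^{-T_0}\le1$, and Jensen's inequality gives $\mathbf ET_0\ge0$.

(d) Apply (D1) along $p_i^*,u_i,v_i,p_i^Y$, and apply (D2) to the two outer steps. ∎

The factor ½ in (b) is what makes the argument work. It leaves a positive multiple of $W$ in (c), which pays for the outer steps in (d).

**Theorem 8 (mixing inequality).** *Let $Y$ have a product density $p^*$. For every estimator and every code $\ell$,*

$$\mathbf E\exp\Big\{\tfrac34\Big[\tfrac17\Delta(P^*,P^Y)-\mathrm{Mix}_\ell(P^Y|Y)-\log p^*(Y)\Big]\Big\}\le1.$$

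*In particular, for each $t>0$, with probability at least $1-e^{-t}$,*

$$\Delta(P^*,P^Y)\le7\big[\mathrm{Mix}_\ell(P^Y|Y)+\log p^*(Y)+\tfrac43t\big].\tag{4}$$

**Proof.** Let $\nu$ be as above, and suppose first that $\mathrm{Mem}<\infty$. Lemma 7(d) and Cauchy–Schwarz give $\mathrm{Err}\le(3+3+1)(\frac13U+\frac13W+\Delta')$. Moreover,

$$\tfrac13U+\tfrac13W=W-U+\tfrac43\big(U-\tfrac12W\big).$$

Parts (b) and (c) now yield

$$\tfrac17\mathrm{Err}\le\Gamma_\ell+\tfrac43D.\tag{5}$$

By Lemma 6 this also holds if $\mathrm{Mem}=\infty$.

Let $F(Y)$ be the exponent in the theorem. Lemma 6 shows that $F<\infty$ almost surely, and (5) says that $\mathbf E_\nu F\le\mathrm{KL}(\nu\|P^*)$. Put $\kappa:=\mathbf E_{P^*}[e^F1\{|F|\le K\}]$. If $\kappa>0$, choose $d\nu=\kappa^{-1}e^F1\{|F|\le K\}\,dP^*$. Then $\mathrm{KL}(\nu\|P^*)=\mathbf E_\nu F-\log\kappa$, so $\kappa\le1$. Let $K\to\infty$. Markov's inequality gives (4). ∎

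**The best code.** From now on $\nu=P^*$. We define the *entropy of mixing* of the estimator as

$$G:=\min_\ell\Gamma_\ell=2I(A;Z)+2J,$$

where the equality follows from (1). For finite $\mathcal Y$, the definition of $\Gamma_\ell$ gives $G=2H(Z)-H(Y,Y')$.

**Theorem 9 (error plus memorization).** *Let $Y$ have a product density. Every estimator satisfies $\mathrm{Err}\le7G$ and $\mathrm{Mem}\le6G$. If $\mathrm{Mem}<\infty$, then also*

$$\big|\sqrt G-\sqrt{\mathrm{Err}}\,\big|\le\sqrt{7\,\mathrm{Mem}}.\tag{6}$$

*Consequently $\frac1{13}(\mathrm{Err}+\mathrm{Mem})\le G\le8(\mathrm{Err}+\mathrm{Mem})$.*

**Proof.** If $\mathrm{Mem}=\infty$, then $G=\infty$ and there is nothing to prove. Assume $\mathrm{Mem}<\infty$. The bound on Err is (5) with $D=0$.

*Bound on Mem.* We use two averaging arguments of Shearer type. Form $B\subseteq A$ by keeping each element independently with probability ½. For fixed sets $A$ and $B$,

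$$I(Y;Y'_A|Y_{A^c})\ge I(Y;Y'_B|Y_{A^c})=I(Y;Y'_B)-I(Y_{A^c};Y'_B).$$

By (I2), the last term is at most $\sum_{i\notin A}I(Y_i;Y'_B|Y_{<i})$. Given $B$, each index lies outside $A$ with probability at most $\frac23$. So the conditional average of this sum is at most $\frac23I(Y;Y'_B)$.

By (I1), $I(Y;Y'_B)\ge\sum_{i\in B}I(Y;Y_i'|Y'_{<i})$, and the right side has average $\frac14\mathrm{Mem}$. Hence $J\ge\frac1{12}\mathrm{Mem}$, and $G\ge2J\ge\frac16\mathrm{Mem}$.

*Lower bound in (6).* Lemma 7 with the optimal code gives $W\le2\,\mathrm{Mem}$, $U\le W/2\le\mathrm{Mem}$ and $\Delta'\le G$. By part (d), $\sqrt{\mathrm{Err}}\le\sqrt G+(1+\sqrt2)\sqrt{\mathrm{Mem}}$, and $1+\sqrt2<\sqrt7$.

*Upper bound in (6).* Let $Y''$ be a second sample from $P^Y$, independent of $(Y',A)$ given $Y$. Redefine $u_i$ and $v_i$ as the conditional densities of $Y_i$ and $Y_i'$ given $Y''$. Redefine $w_i,m_i,U,W,\Delta'$ accordingly. By (I2) and (I1),

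$$U=\sum_iI(Y_i;Y'')\le\mathrm{Mem},\qquad W=\sum_iI(Y;Y_i'|Y'')\le\sum_iI(Y;Y'_i|Y''_{<i})=\mathrm{Mem}.$$

Take the code $e^{-\ell(z)}:=\mathbf E\prod_im_i(z_i)$, where the average is over $Y''$. Identity (3) holds as before.

If $Z$ and $Y''$ were independent with the same marginals, $e^{T_0}$ would have mean at most 1. The Donsker–Varadhan inequality $\mathbf E_QF\le\mathrm{KL}(Q\|Q')+\log\mathbf E_{Q'}e^F$ and data processing thus give

$$\mathbf ET_0\le I(Z;Y'')\le I(Y;Y'')=\mathrm{Mem}.$$

By (D1) and (D2), $\sqrt{\Delta'}\le\sqrt{\mathrm{Err}}+2\sqrt{\mathrm{Mem}}$. Inserting these bounds in (3),

$$G\le3\,\mathrm{Mem}+\big(\sqrt{\mathrm{Err}}+2\sqrt{\mathrm{Mem}}\big)^2\le\big(\sqrt{\mathrm{Err}}+\sqrt{7\,\mathrm{Mem}}\big)^2\le8(\mathrm{Err}+\mathrm{Mem}).\quad∎$$

By (6), the ratio $G/\mathrm{Err}$ tends to 1 whenever $\mathrm{Mem}/\mathrm{Err}\to0$.

## 4 Optimality Properties of the Mixed Loss Rank

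We now return to model selection. We prove the oracle inequality, show that good codes exist without knowledge of $P^*$, and relate the criterion to self-consistency.

**Selection among black boxes.** Write $\mathrm{Err}_r$, $\mathrm{Mem}_r$ and $G_r$ for the quantities belonging to regressor $r$. Let $\pi_r$ be the density of its hybrid. Then $\mathrm{Red}_r:=\mathrm{KL}(\pi_r\|e^{-\ell_r})$ is the redundancy of its loss rank code on its own hybrids.

**Theorem 10 (oracle inequality).** *Let $Y$ have a product density, and let $\mathcal R$, $L$ and $\hat r$ be as in Principle 4. With probability at least $1-e^{-t}$, all $r\in\mathcal R$ satisfy*

$$\Delta(P^*,P_r^Y)\le7\big[\mathrm{MLR}_r(Y)+2L(r)+\log p^*(Y)+\tfrac43t\big].\tag{7}$$

*Moreover,*

$$\mathbf E\Delta(P^*,P_{\hat r}^Y)\le7\inf_{r\in\mathcal R}\{\rho_r+2L(r)\},$$

*where*

$$\rho_r:=\mathbf E[\mathrm{MLR}_r(Y)+\log p^*(Y)]=G_r+2\,\mathrm{Red}_r\le8(\mathrm{Err}_r+\mathrm{Mem}_r)+2\,\mathrm{Red}_r.$$

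**Proof.** The function $\ell:=\inf_r\{\ell_r+L(r)\}$ is a code, and $\mathrm{Mix}_\ell(P_r^y|y)\le\mathrm{MLR}_r(y)+2L(r)$.

For (7), apply (4) to the estimator that uses the first regressor violating (7), or a fixed regressor if there is none. For the second claim, apply (5) with $D=0$ to the estimator $P_{\hat r}^y$, and use that $\hat r$ minimizes the criterion. The expressions for $\rho_r$ follow from (1) and Theorem 9. ∎

One good regressor in $\mathcal R$ suffices. The others may be discontinuous, may interpolate the data, or may have been designed with knowledge of $P^*$ to deceive the criterion.

**Existence of good codes.** The code attaining $G$ depends on $P^*$. Not knowing $P^*$ costs at most twice the redundancy of coding the real data.

**Proposition 11 (universal codes for hybrids).** *For every estimator and every distribution $Q$ with a density on $\mathcal Y^n$, there is a single code $\ell$ such that $\Gamma_\ell\le G+2\,\mathrm{KL}(P^*\|Q)$ for all product densities $p^*$.*

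**Proof.** Let $e^{-\ell}$ be the density of the hybrid when $Y\sim Q$. The kernel that takes $Y$ to $Z$ depends only on the estimator. Data processing gives $\mathrm{KL}(\pi\|e^{-\ell})\le\mathrm{KL}(P^*\|Q)$, and (1) applies. ∎

**Large classes.** If a single code is used for all regressors, then (4) covers any measurable choice among them, with no term $L(r)$. Suppose also that $\ell\le-\log p^*+R$, as for a mixture giving $P^*$ weight $e^{-R}$. Definition 3 then gives, almost surely and for every fit $P$,

$$\mathrm{Mix}_\ell(P|Y)+\log p^*(Y)\le\mathrm{KL}(P\|P^*)+2R.$$

So with probability at least $1-e^{-t}$, a measurable minimizer of the mixed length has error at most $7[\inf_r\mathrm{KL}(P_r^Y\|P^*)+2R+\frac43t]$, however large the class.

**Self-consistency.** Hutter and Tran call a regressor self-consistent if adding its own prediction to the data leaves that prediction unchanged. A related property determines the mixed length.

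Consider an estimator with $0<p^z(z)<\infty$ for all $z$, and the log loss $\mathrm{Loss}(z):=-\log p^z(z)$. With $Z$ the hybrid of $y$ and $P^y$, define

$$C:=\log\int p^z(z)\,d\mu^n(z),\qquad d(y):=\mathbf E\log\frac{p^y(Z)}{p^Z(Z)}.$$

The constant $C$ is the Shtarkov complexity of the estimator [Sht87, GM19]. The *defect* $d(y)$ measures how much worse the retrained fit does on the hybrid than the original fit. It can be estimated by calling the black box.

**Corollary 12 (complexity plus defect).** *Let $Y$ have a product density, and suppose $C<\infty$. With probability at least $1-e^{-t}$,*

$$\Delta(P^*,P^Y)\le7\Big[\log\frac{p^*(Y)}{p^Y(Y)}+2C+2d(Y)+\tfrac43t\Big].$$

*For finite $\mathcal Y$, also $\mathrm{MLR}(y)\le\mathrm{Loss}(y)+2C+2d(y)+2c_n$.*

**Proof.** The function $\ell:=\mathrm{Loss}+C$ is a code. Since $-2\mathbf E\log p^y(Z)=\mathrm{Loss}(y)+H(P^y)$, we have $\mathrm{Mix}_\ell(P^y|y)=\mathrm{Loss}(y)+2C+2d(y)$. Apply (4) and the last statement of Lemma 1. ∎

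A likelihood maximizer over any set of fits has $d\le0$, so for it the complexity term suffices. For a black box the defect is needed. The fit $N(2y,I)$ of Example 2 has the same likelihood as the truth and $C=0$, but $d(y)=\|y\|^2$.

**Off-data error.** Suppose the pairs $(x_i,y_i)$ are i.i.d., with inputs in a standard Borel space $\mathcal X$ and a known input law $P_X$. Replace $\mathcal Y$ by $\mathcal X\times\mathcal Y$ and $\mu$ by $P_X\otimes\mu$. A jointly measurable code for the responses given the inputs is a code on this space, and a fitted conditional density is a density on it. The hybrid now exchanges whole pairs. Theorems 8–10 then apply with

$$\Delta(P^*,P^Y)=n\int\delta\big(p^*(\cdot|x),p^Y(\cdot|x)\big)\,dP_X(x),$$

which is the error at new inputs.

## 5 Regression without a Noise Model

So far a wrong working noise distribution counted as part of the error. For bounded responses we can avoid this by randomized rounding. A coin with random bias $Y_i$ is a coin with bias $\mathbf EY_i$, whatever the law of $Y_i$.

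**Binary hybrids.** Let $Y_1,\dots,Y_n\in[0,1]$ be independent with arbitrary laws, and let $f:=\mathbf EY$. A regressor is now any measurable map $r:[0,1]^n\to[0,1]^n$. Write

$$\lambda(y,a):=-\sum_i\big[y_i\log a_i+(1-y_i)\log(1-a_i)\big],$$

with $0\log0=0$. We rank the binary data sets $z\in\{0,1\}^n$ by $\mathrm{Loss}_r(z):=\lambda(z,r(z))$. Theorem 13 holds for any other loss as well. With $a=r(y)$, define

$$\mathrm{MLR}^\circ_r(y):=2\,\mathbf E\,\mathrm{LR}_r(Z)-\lambda(a,a),\qquad Z_i\sim\mathrm{Bernoulli}\Big(\frac{y_i+a_i}2\Big)\ \text{independently}.$$

In words, we toss coins whose biases lie midway between data and fit, and see how well the regressor ranks the outcome.

**Theorem 13 (squared error).** *Let the $Y_i\in[0,1]$ be independent. Let $\mathcal R$ be countable with $\sum_re^{-L(r)}\le1$, and put $c_n=\log(1+n\log2)$. With probability at least $1-e^{-t}$, all $r\in\mathcal R$ satisfy*

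$$\|r(Y)-f\|^2\le7\big[\mathrm{MLR}_r^\circ(Y)+2L(r)-\lambda(Y,f)+2c_n+\tfrac43t\big].$$

*If $\hat r$ minimizes $\mathrm{MLR}_r^\circ(Y)+2L(r)$, then*

$$\mathbf E\|\hat r(Y)-f\|^2\le7\inf_{r}\{\rho_r^\circ+2L(r)\}+14c_n,\qquad \rho_r^\circ:=\mathbf E\,\mathrm{MLR}_r^\circ(Y)-\lambda(f,f).$$

**Proof.** Identify $a\in[0,1]^n$ with the product of Bernoulli laws with means $a_i$. Given $Y$, draw independent $\tilde Y_i\sim\mathrm{Bernoulli}(Y_i)$. Then $\tilde Y$ has the product law $f$. Take the code $\ell:=c_n+\inf_r\{\mathrm{LR}_r+L(r)\}$, and put

$$F(\tilde y,a):=\tfrac17\Delta(f,a)-\mathrm{Mix}_\ell(a|\tilde y)+\lambda(\tilde y,f).$$

Since $\{0,1\}^n$ is finite, every map $\tilde y\mapsto a$ is an estimator. Theorem 8 therefore gives $\mathbf E\exp\{\frac34\sup_aF(\tilde Y,a)\}\le1$. By conditional Jensen, the same holds for $\bar F(Y,a):=\mathbf E[F(\tilde Y,a)|Y]$.

Given $Y$, the hybrid of $\tilde Y$ and $a$ consists of independent coins with biases $(Y_i+a_i)/2$. Hence

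$$\bar F(Y,r(Y))\ge\tfrac17\Delta(f,r(Y))-\mathrm{MLR}_r^\circ(Y)-2L(r)-2c_n+\lambda(Y,f).$$

Pinsker's inequality gives $\Delta(f,a)\ge\|a-f\|^2$. Markov's inequality now proves the first claim. The second follows from $\mathbf E\sup_a\bar F(Y,a)\le0$ and $\mathbf E\lambda(Y,f)=\lambda(f,f)$. ∎

## 6 Nearest Neighbors Regression

The motivating example of [HT10] is kNN, which is defined directly and not by minimizing a loss over a model. We bound its oracle term for arbitrary inputs in any metric space.

**Notation.** Let $2\le k\le n$. Let $N_i$ index the $k$ nearest neighbors of $x_i$, including $i$ itself, with ties broken independently of the responses. Then $r_k(y)=My$, where row $i$ of $M$ averages over $N_i$. Let $M'$ average over $N_i\setminus\{i\}$ instead. The bias is $\beta:=Mf-f$, and we put

$$b_k:=\max\{\|\beta\|,\|M'\beta\|\}\le\sqrt n\,\|\beta\|_\infty .$$

Responses with a known bounded range can be mapped affinely into $[\frac14,\frac34]$, and kNN commutes with this map.

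**Theorem 14 (kNN).** *If the $Y_i\in[\frac14,\frac34]$ are independent, then*

$$\rho^\circ_{r_k}\le23\,b_k^2+\frac{3n}k\log(k+1).$$

**Proof.** For binary $z$, let $s_i\ge1$ be the number of $j\in N_i$ with $z_j=z_i$. Then $\mathrm{Loss}(z)=\sum_i\log(k/s_i)$.

*The rank.* We use a random order, as in Radhakrishnan's proof of Brégman's theorem [Rad97]. For an ordering $\sigma$ of the indices, predict each label from its earlier neighbors by Laplace's rule. This defines the probability distribution

$$q_\sigma(z):=\prod_i\frac{1+\#\{j\in N_i\text{ before }i:\ z_j=z_i\}}{2+\#\{j\in N_i\text{ before }i\}}.$$

For uniformly random $\sigma$, the $i$-th numerator is uniform on $\{1,\dots,s_i\}$ and the denominator is uniform on $\{2,\dots,k+1\}$. The quantity $\log s-\frac1s\log s!$ increases with $s$, since it is the average of the increasing terms $j\log(1+1/j)$ over $0\le j<s$, the first term being 0. Therefore

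$$\mathbf E_\sigma\log q_\sigma(z)=\sum_i\Big[\frac{\log s_i!}{s_i}-\frac{\log(k+1)!}k\Big]\ge-\mathrm{Loss}(z)-C_k,\qquad C_k:=\frac nk\log(k+1).$$

By Jensen's inequality, $e^{-\mathrm{Loss}-C_k}\le\mathbf E_\sigma q_\sigma$. So $\mathrm{Loss}+C_k$ is a code, and Lemma 1 gives $\mathrm{LR}\le\mathrm{Loss}+C_k$.

*The loss on hybrids.* Fix $y$, and put $a:=My$, $m:=(y+a)/2$ and $h:=M'm$. The inequality of arithmetic and geometric means gives

$$\mathbf E\Big[\frac1{s_i}\,\Big|\,Z_i=1\Big]=\int_0^1\prod_{j\in N_i\setminus\{i\}}(1-m_j+m_j\tau)\,d\tau\le\int_0^1(1-h_i+h_i\tau)^{k-1}d\tau\le\frac1{kh_i}.$$

Hence $\mathbf E[\log(k/s_i)|Z_i=1]\le-\log h_i$. By symmetry, the bound given $Z_i=0$ is $-\log(1-h_i)$. Thus $\mathbf E\,\mathrm{Loss}(Z)\le\lambda(m,h)$, and

$$\mathrm{MLR}^\circ(y)\le2\lambda(m,h)-\lambda(a,a)+2C_k=\lambda(y,h)+\mathrm{KL}(a\|h)+2C_k.$$

*Averaging over the data.* We have $h=BY$ with $B:=\frac12M'(I+M)$, and

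$$\lambda(Y,h)-\lambda(f,h)=-\sum_i(Y_i-f_i)\log\frac{h_i}{1-h_i}.$$

This has nonpositive mean, because the responses are independent and $h_i$ is nondecreasing in $Y_i$. For means in $[\frac14,\frac34]$, Taylor's formula bounds the Bernoulli divergence by $\frac83$ times the squared difference. Therefore

$$\rho^\circ_{r_k}\le\tfrac83\,\mathbf E\big[\|BY-f\|^2+\|(B-M)Y\|^2\big]+2C_k.$$

Since $M'f-f=\frac k{k-1}\beta$, the two bias vectors are

$$Bf-f=\tfrac k{k-1}\beta+\tfrac12M'\beta,\qquad (B-M)f=\tfrac1{k-1}\beta+\tfrac12M'\beta.$$

Together they contribute at most $\frac83(\frac{25}4+\frac94)b_k^2\le23b_k^2$.

The rows of $B$ and $M$ are probability vectors with entries at most $1/(k-1)$. So the squared Frobenius norms of $B$ and $B-M$ sum to at most $3n/(k-1)$. As $\operatorname{Var}Y_i\le\frac1{16}$, the variances contribute at most $n/(2k-2)\le n/k\le C_k$. ∎

**Rates.** Suppose the inputs form a regular grid in $[0,1]^d$ and the regression function is Hölder with exponent $\gamma\le1$. Then $b_k^2=O(n(k/n)^{2\gamma/d})$. If $\mathcal R$ contains all $r_k$ with $L(r_k)=O(\log n)$, Theorems 13 and 14 give

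$$\tfrac1n\,\mathbf E\|\hat r(Y)-f\|^2=O\big((\log n/n)^{2\gamma/(2\gamma+d)}\big).$$

For choosing $k$ alone, cross-validation has classical guarantees [Li87]. The bound here holds for all independent responses in the stated range, and whichever other black boxes compete in $\mathcal R$.

## 7 Comparison to other Uses of Codes

We briefly relate the mixed length to two established ways of deriving risk bounds from codes. We then show why the two samples must be mixed.

**Two-part codes.** For countably many fits $P_\theta$ with $\sum_\theta e^{-L(\theta)}\le1$, take $\ell=\inf_\theta\{-\log p_\theta+L(\theta)\}$. Then $\mathrm{Mix}_\ell(P_\theta|y)\le-\log p_\theta(y)+2L(\theta)$. Theorem 8 thus contains a bound of Barron–Cover type, with a weaker constant. It does not, however, require a description of the fit. The code describes only data.

**Sequential prediction.** Any code $\ell$ defines an estimator through the conditional distributions of $e^{-\ell}$, after normalization. Its cumulative KL risk is at most the redundancy [YB99], so it could serve as a pilot against which other fits are compared. Computing these conditionals requires summing the code over all continuations of the data.

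The mixed length requires only code lengths of complete data sets. For finite $\mathcal Y$ we have $0\le\mathrm{LR}_r\le n\log|\mathcal Y|$. Given the rank as a function of the loss, $\lceil n^2\log^2|\mathcal Y|\rceil$ refits therefore estimate $\mathrm{MLR}_r$ with standard error at most 1.

**Separate samples.** One might hope to do without hybrids, and use only the likelihood, the entropy of the fit, and the code lengths of the real and synthetic samples. These numbers can miss an error of order $n$.

**Example 15 (mixing is needed).** Let $\mathcal Y=\{1,\dots,2K\}$, and let each $p_i^*$ be uniform on $\{1,\dots,K\}$. Compare the exact fit $P^*$ with the fit whose $i$-th factor is uniform on $\{Y_i\}\cup\{K+2,\dots,2K\}$. Let $\bar p$ be the average of this factor over $Y_i$, and take $e^{-\ell}=\frac12(p^*+\bar p^{\otimes n})$.

Both fits have likelihood $K^{-n}$ and entropy $n\log K$. For fixed $n$ and $K\to\infty$, both synthetic samples have expected code length $n\log K+\log2+o(1)$. Yet the errors $\Delta$ are $0$ and $2n(1-1/K)\log2$. ♦

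## 8 Conclusion and Outlook

For independent responses, counting fictitious data does control the error of a black-box regressor, provided the data being ranked are half real and half drawn from the fit. Under the best code, the resulting entropy of mixing is equivalent to error plus memorization. Under any code, the mixed length gives an upper bound on the error up to a term shared by all regressors. For bounded responses no noise distribution has to be specified.

Three limitations remain.

**Dependent data.** Inequality (5) permits dependence, but charges the full divergence from a product law. Time series may need a different kind of hybrid.

**Other risks.** Any loss may be used for ranking, but our guarantees concern the Jensen–Shannon divergence or the squared error. We have not bounded the excess risk in an arbitrary loss.

**Computing ranks.** For a general nonlinear regressor, finding the rank as a function of the loss is still a counting problem. Upper bounds on the rank preserve validity. Example 5 and the proof of Theorem 14 provide such bounds for linear regressors and kNN.

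## Appendix: List of Notation

- $Y,\ Y',\ Z$: real, synthetic and hybrid data.
- $P^*,\ P^y$: true distribution, and fit computed from $y$.
- $\Delta$: twice the Jensen–Shannon divergence, summed over coordinates.
- $\mathrm{LR}_r,\ \ell_r$: log loss rank and loss rank code.
- $\mathrm{Mix}_\ell,\ \mathrm{MLR}_r,\ \mathrm{MLR}_r^\circ$: mixed length, mixed loss rank, and its binary version.
- $\mathrm{Err},\ \mathrm{Mem},\ G$: risk, memorization and entropy of mixing.
- $L(r)$: description length of the index $r$.
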